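# THE QUERY COST OF POWER SAMPLING: MINIMAX RATES WITH AND WITHOUT IMMEDIATE STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling importance resampling approaches a language model's power distribution with every added candidate, and in doing so can return the empty response more often (Anonymous, 2027). We ask how fast any sampler can converge and what it costs to suppress the empty response. We fix the exponent $\alpha>1$ and charge one query for each prefix that the model evaluates.

First, consider models of maximum length $T$ that stop immediately with probability at least $\gamma\le 1/2$. For a budget of $N\ge1/\gamma$ full-length generations and $T\ge C_\alpha\log N$, we prove that the best worst-case total variation error is
$$\exp\big(-\Theta(N\log(1+\gamma^\alpha N^{\alpha-1}))\big).$$
This rate is superexponential, and the lower bound covers all adaptive samplers.

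Second, consider models with no fixed length limit that cannot stop during the first $m$ tokens and stop with probability at least $\gamma$ at every later position. We determine the worst-case query cost of error $\varepsilon\le1/100$, up to factors depending only on $\alpha$. At constant error, it is $\gamma^{-\min(\alpha,2)}$ for $m=0$. It is $\gamma^{-\alpha}$ for $m=1$ with a large vocabulary, and it grows without bound with the vocabulary for $m\ge2$.

## 1 INTRODUCTION

Power sampling draws a response with probability proportional to the $\alpha$-th power of its likelihood. Approximate power samplers improve reasoning without further training (Karan & Du, 2026; Azizi et al., 2026).

Anonymous (2027) examine what happens as the approximation improves. They prove that sampling importance resampling (SIR) reduces its total variation (TV) error with every candidate, at rate $\Theta(1/N)$ in their response tree. They also show that added candidates make *immediate stopping* more likely, meaning that the first token is EOS. Two rules that suppress this event improve accuracy in their experiment.

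These results leave two questions. How much faster than SIR can fidelity improve? Does suppressing immediate stopping make the target harder to sample? The questions are linked, because the empty response supplies a lower bound on the normalizing constant. That bound lets a sampler leave most prefixes unexplored, and a stopping rule takes it away.

We answer both questions in the worst case, for samplers that see exact next-token probabilities and pay once per evaluated prefix. Our contributions are as follows.

- On a model that stops immediately with probability $\gamma$, SIR, Metropolis–Hastings and Power-SMC with proposal temperature $1/\alpha$ can need order $\gamma^{-\alpha}$ proposals (Section 4).
- The optimal error with $N$ generations is $\exp(-\Theta((\gamma N)^\alpha))$ for $1/\gamma\le N\le\gamma^{-\alpha/(\alpha-1)}$, provided $T\ge C_\alpha\log N$. We give the rate for all larger $N$ as well. The lower bound holds even if the sampler only has to match the probability of immediate stopping (Section 5).
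- If every position after the first $m$ has stopping probability at least $\gamma$, we find the optimal cost jointly in $\gamma$, $m$, the vocabulary size and the error $\varepsilon\le1/100$. The case $m=1$ covers both rules of Anonymous (2027) (Section 6).

Our samplers are forms of rejection sampling. The new content is the rates and the matching lower bounds.

## 2 RELATED WORK

**Selection from independent candidates.** Block & Polyanskiy (2023) study approximate rejection sampling. Kurennoy et al. (2026) prove that independence Metropolis–Hastings is at least as accurate as SIR at every budget. Shin et al. (2026) show that the minimax error for selecting one of $N$ candidates is $(1-1/W)^N$ when normalized weights are at most $W$, and their Uniform Race attains it. Access to prefixes allows a faster rate than these exponential ones, and it calls for a lower bound against adaptive search.

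**Analysis of power samplers.** Golowich et al. (2026) bound the error of particle methods in terms of the accuracy of a value function and prove a lower bound for myopic methods. Talwar et al. (2026) report that practical power samplers do not converge, and that more faithful fine-tuning can produce degenerate short outputs. For integer $\alpha$ and access to samples alone, the optimal expected cost of exact sampling has order $1/\|p\|_\alpha$ (*Exact Probability Powering*, 2027). That scale corresponds to our threshold $N\approx1/\gamma$. We study how the error decays beyond the threshold under a hard budget.

**Search and query lower bounds.** Stahlberg & Byrne (2019) use prefix probabilities to prune an exact search for the most likely translation, which is often empty. Refining an upper envelope for exact sampling is the idea behind OS\* (Dymetman et al., 2012) and A\* sampling (Maddison et al., 2014). Our upper bounds use this idea. Our lower bounds use symmetrization (Minsky & Papert, 1969), in the spirit of polynomial lower bounds for small-error query algorithms (Buhrman et al., 1999).

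## 3 PRELIMINARIES

### 3.1 MODELS AND TARGETS

**Notation.** The vocabulary has one EOS token and $V\ge2$ ordinary tokens, two of which we call 0 and 1. A *prefix* is a string of fewer than $T$ ordinary tokens. A *response* is a prefix followed by EOS, or a string of $T$ ordinary tokens. A model specifies a next-token distribution $p(\cdot|u)$ at every prefix $u$, and hence probabilities $p(u)$ and $p(y)$ of prefixes and responses. The power distribution is
$$\pi_\alpha(y)=\frac{p(y)^\alpha}{Z},\qquad Z=\sum_y p(y)^\alpha\le1 .$$
We write $\mathcal E$ for immediate stopping. Token sampling at temperature $\tau$ draws $v$ with probability proportional to $p(v|u)^{1/\tau}$.

Throughout, $\alpha>1$ is fixed and $0<\gamma\le1/2$. Positive constants $c,C$ depend only on $\alpha$ and may change between lines, as may the constants in $\asymp$ and $\Theta$.

### 3.2 SAMPLERS AND QUERIES

A *query* at $u$ returns the whole vector $p(\cdot|u)$. A nonempty prefix may be queried only after its parent, and answers may be stored. This counts the token positions processed by an autoregressive model with a cache.

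A *sampler* is any randomized adaptive algorithm that makes queries and returns a response. It knows the class of models, and it may return a response that it never generated. A *budget* limits the number of queries on every run. The *error* is $\mathsf{TV}(\mu,\pi_\alpha)$, where $\mu$ is the output distribution. A budget of $NT$ queries pays for $N$ full-length generations.

## 4 MOTIVATION: WHEN THE FIRST TOKEN LIMITS A SAMPLER

Consider the model that emits EOS first with probability $\gamma$. Otherwise it emits 0, followed by $T-1$ uniform bits. For large $T$, its power distribution is concentrated on the empty response.

**Proposition 1.** *Suppose that a sampler's first output token is always one of $N$ independent first-token draws at temperature $\tau$. On this model, its error is at least*
$$(1-r_\tau)^N-\gamma^{-\alpha}2^{-(\alpha-1)(T-1)},\qquad r_\tau=\frac{\gamma^{1/\tau}}{\gamma^{1/\tau}+(1-\gamma)^{1/\tau}} .$$

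The proposition covers SIR and Uniform Race with $N$ candidates, Power-SMC with $N$ particles, and Metropolis–Hastings with $N-1$ updates. At $\tau=1/\alpha$ we have $r_\tau\le(2\gamma)^\alpha$. At every $\tau\le1$ we have $r_\tau\le\gamma$.

Table 1 takes $\gamma=0.01$. For scale, Anonymous (2027) report average base stopping rates of 1.5–1.7% for two Qwen models on GPQA Diamond.

Table 1: TV error at $\alpha=4$ and $\gamma=0.01$. The first two rows use Proposition 1 with $T=21$. The last row holds for every $T$ and every model that stops immediately with probability at least $0.01$.

| Sampler | $N=200$ | $N=400$ | $N=800$ |
|---|---|---|---|
| Proposals at $\tau=1/4$ | $\ge0.99999$ | $\ge0.99999$ | $\ge0.99999$ |
| Proposals at $\tau=1$ | $\ge0.13$ | $\ge0.017$ | $\ge3.2\cdot10^{-4}$ |
| Section 5.1, $NT$ queries | $\le0.37$ | $\le2.1\cdot10^{-7}$ | $\le1.2\cdot10^{-86}$ |

**Takeaway 1.** Slow convergence to the empty response can be caused entirely by the proposal.

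## 5 SAMPLING FIDELITY AND QUERY BUDGET: THE OPTIMAL RATE

Let $e^*(N)$ be the smallest worst-case error of a sampler with budget $NT$, over models with $p(\mathcal E)\ge\gamma$. Define
$$\Psi=N\log\big(1+\gamma^\alpha N^{\alpha-1}\big).$$

**Theorem 2** (Optimal fidelity). *Let $N\ge2$ and $V\ge2$.*

*(a) For every $T$, $\;e^*(N)\le e^{-c\Psi}$.*

*(b) If $T\ge C\log(N/\gamma)$, every sampler with budget $NT$ has a model with $p(\mathcal E)=\gamma$ on which*
$$|\mu(\mathcal E)-\pi_\alpha(\mathcal E)|\ge\tfrac1{64}e^{-C\Psi}.$$

*(c) For fixed $\gamma$, as $N\to\infty$ with $T/\log N\to\infty$, we have $\log(1/e^*(N))\sim(\alpha-1)N\log N$.*

When $N\ge1/\gamma$, we have $\Psi\ge\log2$, so (a) and (b) give $\log(1/e^*(N))\asymp\Psi$. This exponent has order $(\gamma N)^\alpha$ until $N=\gamma^{-\alpha/(\alpha-1)}$. When $N\le1/\gamma$, part (b) gives a constant lower bound on the error.

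### 5.1 MORE QUERIES, MUCH BETTER FIDELITY

The sampler has two positive integer parameters, $H$ and $J$.

1. **Search.** Call a prefix *heavy* if $p(u)\ge1/H$, and query all heavy prefixes. Let $R$ be the set of responses with a heavy parent. Let $U$ be the set of non-heavy prefixes with a heavy parent.
2. **Trials.** Run $J$ independent trials. A trial draws $s\in R\cup U$ with probability proportional to $p(s)^\alpha$. It then extends $s$ until it has a response. At a prefix $u$, it appends $v$ with probability $p(v|u)^\alpha$ and aborts with the remaining probability.
3. **Output.** Return the response of the first trial that does not abort. If all abort, return EOS.

This sampler does not need to know $\gamma$. It uses at most $(H+J)T$ queries, in at most $2T$ parallel rounds, and
$$\mathsf{TV}(\mu,\pi_\alpha)\le\big(1+ZH^{\alpha-1}\big)^{-J}\le\big(1+\gamma^\alpha H^{\alpha-1}\big)^{-J}.\tag{1}$$
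A larger budget buys more trials and also makes each trial less likely to abort. Together these effects give the superexponential rate.

### 5.2 NO SAMPLER CONVERGES FASTER

The tail of rejection sampling is not itself a lower bound, because another sampler could compensate for the mass that it has not seen. The next lemma limits such compensation. We write $|x|$ for the number of ones in $x$.

**Lemma 3.** *Let $n\ge1$ and $M\ge32n$ be integers, and let $K>0$, $\lambda\ge1/4$ and $b\in\mathbb R$. A randomized adaptive algorithm reads at most $n$ bits of $x\in\{0,1\}^M$. Suppose that, for every $x$, its acceptance probability is within $\varepsilon$ of*
$$b+\lambda\frac{K}{K+|x|}.$$
*Then*
$$\varepsilon\ge\tfrac14\big(2e(1+K/n)\big)^{-(n+1)}\tag{2}$$
*and*
$$\varepsilon\ge\tfrac1{64}(1+K/n)^{-8n}\ge\tfrac1{64}e^{-8K}.\tag{3}$$

We apply the lemma to models with $M$ hidden *switches*. A switch is a prefix at which the model either finishes deterministically or spreads its probability over many continuations. Each switch of the first kind adds the same amount to $Z$, so probabilities under $\pi_\alpha$ take the form in the lemma. Appendix A contains the proofs.

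**Takeaway 2.** Under the conditions of Theorem 2, worst-case convergence begins near $1/\gamma$ generations and is then superexponential.

## 6 POWER SAMPLING WITH STOPPING RULES

### 6.1 THE COST OF A MINIMUM LENGTH

We now assume that stopping is available throughout generation, and we protect the first $m$ positions. Let $\mathcal B_m$ be the class of models with $T>m$ and
$$p(\mathrm{EOS}|u)=0\ \text{ if }|u|<m,\qquad p(\mathrm{EOS}|u)\ge\gamma\ \text{ if }|u|\ge m .$$
Such a model arises from one in $\mathcal B_0$ by masking EOS at the first $m$ positions and renormalizing.

Let $Q_m(\varepsilon)$ be the smallest budget that suffices, for every $T$, to achieve error at most $\varepsilon$ on all of $\mathcal B_m$. Write
$$k=\log(1/\varepsilon),\qquad\Lambda=k\gamma^{-\alpha},\qquad D=k^{1/\alpha}\gamma^{-2}V^{m(1-1/\alpha)} .$$

**Theorem 4** (Optimal cost with $m$ protected positions). *For all $m\ge0$, $V\ge2$, $\gamma\le1/2$ and $0<\varepsilon\le1/100$,*
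$$Q_m(\varepsilon)\asymp\max_{0\le t<m}\min\big\{V^t,\ \Lambda V^{(\alpha-1)(m-t)}\big\}+\min\{\Lambda,D\}+\frac k\gamma .$$
*The first term is zero when $m=0$.*

The first term pays for the protected positions. The second pays for exploring many branches after stopping becomes possible. The third pays for following one branch far enough.

### 6.2 THE TWO RULES FOR IMMEDIATE STOPPING

The rules of Anonymous (2027) have the following targets, defined when $p(\mathcal E)<1$.

- **Prevent** targets $\pi_\alpha(\cdot|\mathcal E^c)$.
- **Preserve** returns EOS with probability $p(\mathcal E)$ and otherwise targets $\pi_\alpha(\cdot|\mathcal E^c)$.

**Corollary 5.** *Let $\varepsilon\le1/100$. The following worst-case costs hold over $\mathcal B_0$.*

*(a) Sampling $\pi_\alpha$ costs $\Theta\big(\min\{k\gamma^{-\alpha},k^{1/\alpha}\gamma^{-2}\}+k/\gamma\big)$, whatever the vocabulary size.*

*(b) Prevent and Preserve each cost $\Theta(Q_1(\varepsilon))$. This is $\Theta(k\gamma^{-\alpha})$ if $V\ge k\gamma^{-\alpha(\alpha-2)/(\alpha-1)}$.*

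*(c) Masking EOS at $m\ge2$ positions costs at least $cV^{\min(1,\alpha-1)}$. For fixed $V,\gamma,\varepsilon$, the cost is $V^{(1-1/\alpha)m+O(1)}$ as $m\to\infty$.*

At $\alpha=4$, constant error and $V\ge k\gamma^{-8/3}$, either rule raises the cost from order $\gamma^{-2}$ to order $\gamma^{-4}$.

**Takeaway 3.** On $\mathcal B_0$, one position can be protected at a cost bounded independently of the vocabulary size. Two positions cannot.

## 7 CONCLUSION

We determined minimax rates for power sampling in terms of the probability of stopping. The event that makes faithful sampling fail also makes it cheap, and suppressing that event has a worst-case price.

These results count model evaluations only, and we report no LLM experiments. Theorem 2 constrains only the first token. Theorem 4 needs a stopping probability of at least $\gamma$ at every unprotected position, which real models may satisfy only for very small $\gamma$. The leading constants remain open outside Theorem 2(c).

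## A PROOFS AND SUPPORTING CALCULATIONS

We call $\sum_{y\in S}p(y)^\alpha$ the *power mass* of a set $S$ of responses. In our constructions, an unspecified prefix emits 0 if stopping is forbidden there, and EOS otherwise.

### A.1 THE FIRST-TOKEN BOUND

**Proof of Proposition 1.** The nonempty responses have power mass at most $2^{-(\alpha-1)(T-1)}$. Hence $\pi_\alpha(\mathcal E)\ge1-\gamma^{-\alpha}2^{-(\alpha-1)(T-1)}$. The sampler can stop immediately only if one of its draws is EOS, so $\mu(\mathcal E)\le1-(1-r_\tau)^N$. Subtracting gives the claim. □

### A.2 THE UPPER BOUNDS IN THEOREM 2

There are at most $H$ heavy prefixes of each length, and the parent of a heavy prefix is heavy. The search can therefore proceed by length and uses at most $HT$ queries. Each trial uses at most $T$ more.

Let $W_R$ and $W_U$ be the sums of $p(s)^\alpha$ over $R$ and $U$. No element of $U$ extends another, so $\sum_{u\in U}p(u)\le1$. Each has $p(u)<1/H$, which gives $W_U\le H^{1-\alpha}$. Also $W_R\le Z$.

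Every response lies in $R$ or extends exactly one element of $U$. A trial therefore returns $y$ with probability $p(y)^\alpha/(W_R+W_U)$. Conditional on success, its output has distribution $\pi_\alpha$. It aborts with probability
$$1-\frac{Z}{W_R+W_U}\le1-\frac{Z}{Z+H^{1-\alpha}}=\frac1{1+ZH^{\alpha-1}} .$$
Since $Z\ge\gamma^\alpha$, this proves (1).

For (a), take $H=J=\lfloor N/2\rfloor\ge N/3$. Concavity of the logarithm gives $J\log(1+\gamma^\alpha H^{\alpha-1})\ge3^{-\alpha}\Psi$.

For the upper bound on $e^*(N)$ in (c), take $H=\lceil N/\log N\rceil$ and $J=N-H$. The exponent in (1) is then $(1-o(1))(\alpha-1)N\log N$. □

### A.3 PROOF OF LEMMA 3

**Removing adaptivity.** We may assume that the algorithm reads exactly $n$ distinct bits. Let $F(j)$ be its acceptance probability when $x$ is uniform among strings with $j$ ones.

For each fixed random seed, the successive answers are distributed as $n$ draws without replacement from $j$ ones and $M-j$ zeros. Acceptance is a function of the seed and the answers. Averaging over seeds gives a function $g:\{0,1\}^n\to[0,1]$, independent of $j$, such that
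$$F(j)=\mathbb E\,g(x_1,\dots,x_n).$$

**An alternating sum.** Fix $1\le r\le M$, and let $\sigma:[r]\to[M]$ be a uniform random injection. For $I\subseteq[r]$, let $x^I$ be the indicator of $\sigma(I)$. This string is uniform among those with $|I|$ ones, so
$$\sum_{j=0}^r(-1)^j\binom rjF(j)=\mathbb E\sum_{I\subseteq[r]}(-1)^{|I|}g(x^I_1,\dots,x^I_n).$$
If $\sigma(i)>n$ for some $i$, the terms for $I$ and $I\triangle\{i\}$ cancel. Otherwise the inner sum has absolute value at most $2^{r-1}$. The second case has probability $P_r\le(n/M)^r$, and $P_r=0$ if $r>n$.

The same alternating sum annihilates the constant $b$, and
$$\sum_{j=0}^r(-1)^j\binom rj\frac K{K+j}=\int_0^1Ks^{K-1}(1-s)^r\,ds=\prod_{i=1}^r\Big(1+\frac Ki\Big)^{-1}.$$
Each $F(j)$ is within $\varepsilon$ of its target. Therefore
$$2^r\varepsilon\ge\frac14\prod_{i=1}^r\Big(1+\frac Ki\Big)^{-1}-2^{r-1}P_r .\tag{4}$$

**Choosing $r$.** Take $r=n+1$. Then $P_r=0$, and
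$$\prod_{i\le r}(1+K/i)\le\frac{(r+K)^r}{r!}\le\big(e(1+K/n)\big)^r .$$
This proves (2). If $K>n$, then $2e\le(1+K/n)^3$ and $n+1\le2n$, so (2) implies the first inequality in (3).

If $K\le n$, take $r=\lceil K\rceil$. Now $\prod_{i\le r}(1+K/i)\le\binom{2r}r\le4^r$, and (4) gives
$$2^r\varepsilon\ge\tfrac144^{-r}-\tfrac1216^{-r}\ge\tfrac184^{-r}.$$
Thus $\varepsilon\ge8^{-K}/64$. Since $2^{K/n}\le1+K/n$ in this range, the first inequality in (3) follows. The second uses $1+s\le e^s$. □

### A.4 THE LOWER BOUNDS IN THEOREM 2

Let $M=2^d$ satisfy $64N\le M<128N$, and set
$$\ell=\Big\lceil\tfrac{\alpha}{\alpha-1}\log_2\tfrac1\gamma\Big\rceil,\qquad L=T-d-\ell-2 .$$
The assumption on $T$ ensures $L\ge T/2$.

For $x\in\{0,1\}^M$, define a model as follows. It stops immediately with probability $\gamma$. Otherwise it emits 0, then $d$ uniform bits, then $L$ deterministic zeros. The $M$ resulting prefixes are the switches. At switch $i$, it stops if $x_i=1$. If $x_i=0$, it emits $\ell$ uniform bits and then stops.

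Only queries at or below switch $i$ depend on $x_i$. Reaching a switch requires at least $L$ queries that lie on no other switch's path. A sampler with budget $NT$ can thus be simulated by reading at most $n=\lceil NT/L\rceil$ bits. Here $N\le n\le2N$, so $M\ge32n$.

A switch contributes power mass $w=((1-\gamma)/M)^\alpha$ when its bit is 1. When its bit is 0, it contributes $w_0=2^{-(\alpha-1)\ell}w\le\gamma^\alpha w$. The normalizing constant is therefore $Z_0+|x|\Delta$, where
$$Z_0=\gamma^\alpha+Mw_0\le2\gamma^\alpha,\qquad\Delta=w-w_0\ge\tfrac12(2M)^{-\alpha}.$$
It follows that
$$\pi_\alpha(\mathcal E)=\lambda\frac K{K+|x|},\qquad\lambda=\frac{\gamma^\alpha}{Z_0}\ge\frac12,\qquad K=\frac{Z_0}\Delta\le4(256\gamma N)^\alpha .$$

Apply Lemma 3 to the algorithm that accepts when the sampler returns EOS. For $a\ge1$ we have $\log(1+as)\le a\log(1+s)$, so
$$8n\log(1+K/n)\le16N\log(1+K/N)\le C\Psi .$$
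Inequality (3) now proves (b).

In the limit in (c), $L/T\to1$ and hence $n=(1+o(1))N$. Inequality (2) gives $\log(1/e^*(N))\le(1+o(1))(\alpha-1)N\log N$, which completes (c). □

### A.5 THE UPPER BOUND IN THEOREM 4

Run independent trials from the empty prefix until one succeeds, storing all answers. As in Section 5.1, a trial at $u$ appends $v$ with probability $p(v|u)^\alpha$ and otherwise aborts. The result has distribution $\pi_\alpha$. Returning an arbitrary response when the budget runs out causes error at most the probability of running out. It therefore suffices to bound the number of distinct prefixes visited, with probability at least $1-\varepsilon$.

Put $\kappa=k+3$. Let $A$ denote the first term in Theorem 4.

**Lengths below $m$.** At these prefixes, convexity gives $\sum_vp(v|u)^\alpha\ge V^{1-\alpha}$. A trial that reaches length $t\le m$ thus succeeds with probability at least
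$$a_t=\gamma^\alpha V^{-(\alpha-1)(m-t)}.$$
In particular, $Z\ge a_0$. For $s>0$, the number of visits to length $t$ exceeds $\lceil s/a_t\rceil$ with probability at most $e^{-s}$.

Let $t_*$ be the first $t<m$ with $V^t>k/a_t$, or $m$ if there is none. If $t_*>0$, the number of prefixes shorter than $t_*$ is at most $2V^{t_*-1}\le2A$.

For $t_*\le t<m$, use $s=\kappa+t-t_*$. The values $1/a_t$ decrease geometrically, with ratio at most $2^{1-\alpha}$. These lengths therefore receive at most $Ck/a_{t_*}\le CA$ visits in total, except with probability $2e^{-\kappa}$.

**Lengths at least $m$: the bound $\Lambda$.** Every visit to such a prefix leads directly to success with conditional probability at least $\gamma^\alpha$. There are at most $\lceil\kappa\gamma^{-\alpha}\rceil\le C\Lambda$ such visits, except with probability $e^{-\kappa}$.

**Lengths at least $m$: the bound $D+k/\gamma$.** Set $\theta=(a_0/k)^{1/\alpha}=1/(\gamma D)$. We have $\sum_{|u|=m+i}p(u)\le(1-\gamma)^i$. At most $1/(\gamma\theta)=D$ prefixes of length at least $m$ can therefore have $p(u)\ge\theta$.

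Call the other prefixes of length at least $m$ *light*, and call a trial *long* if it visits one. Summing over the minimal light prefixes shows that a trial is long with probability at most $\theta^{\alpha-1}$. Among trials that are long or successful, each succeeds with probability at least $a_0/(a_0+\theta^{\alpha-1})$. Except with probability $e^{-\kappa}$, the number of long trials run is therefore at most
$$J=\big\lceil\kappa(1+\theta^{\alpha-1}/a_0)\big\rceil\le C(k+\gamma D).$$

At a light prefix, a trial continues with probability at most $\sum_{v\ne\mathrm{EOS}}p(v|u)^\alpha\le1-\gamma$. Let $n_1=\lceil8(J+\kappa)/\gamma\rceil$. The first $J$ long trials make more than $n_1$ light visits with probability at most
$$\mathbb P[\mathrm{Binomial}(n_1,\gamma)<J]\le e^{-n_1\gamma/8}\le e^{-\kappa},$$
by the Chernoff bound. Finally, $n_1\le C(D+k/\gamma)$.

The exceptional probabilities total at most $5e^{-\kappa}<\varepsilon$. Outside these events, the number of queries is at most $C(A+\min\{\Lambda,D+k/\gamma\})$, as required. □

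### A.6 THE LOWER BOUND IN THEOREM 4

For use in Corollary 5, we prove the bound for the more general target $(1-\eta)\pi_\alpha+\eta\delta_{\mathrm{EOS}}$. Here $\eta\in[0,1/2]$ is fixed, and $\delta_{\mathrm{EOS}}$ is the point mass on the empty response.

Suppose that budget $n$ achieves error $\varepsilon\le1/100$ for every $T$. We choose $T$ large enough for each construction, and bound $n$ below by each of the three terms. We use $1-\gamma\ge4^{-\gamma}$ throughout.

**The term $k/\gamma$.** Consider two models that emit $m$ zeros. For the next $n$ steps, they stop with probability $\gamma$ and otherwise emit 0. At $0^{m+n}$, the first model stops. The second takes one more such step and then stops.

The sampler cannot query $0^{m+n}$, so its output distribution is the same on both models. The response $0^{m+n+1}\mathrm{EOS}$ has $\pi_\alpha$-probability zero under the first model and at least $(1-\gamma)^{\alpha(n+1)}$ under the second. Hence
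$$2\varepsilon\ge\tfrac12\,4^{-\alpha\gamma(n+1)} .$$
If $n=0$, that response has $\pi_\alpha$-probability at least $1/2$ under the second model, which forces $\varepsilon\ge1/8$. Thus $n\ge1$, and
$$n\ge ck/\gamma .\tag{5}$$

**Switches in $\mathcal B_m$.** A *diffuse tail* takes $\ell\ge1$ steps and then stops. Each step stops with probability $\gamma$ and otherwise emits a uniform bit. With $\beta=2^{1-\alpha}(1-\gamma)^\alpha$, its power mass is
$$h=\gamma^\alpha\sum_{i<\ell}\beta^i+\beta^\ell .$$
Choose $\ell$ large enough that $h\le C\gamma^\alpha$. Every token in the first step has probability at most $1/2$, so we also have $h\le2^{1-\alpha}$.

Take $M$ switches $u_1,\dots,u_M$ of equal length and equal probability, and put $w=p(u_i)^\alpha$.

- If $x_i=1$, the model appends zeros to $u_i$ until the length is at least $m$, and then stops. Call this response $y_i$.
- If $x_i=0$, it appends uniform ordinary tokens until the length is at least $m$, and then runs a diffuse tail.

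Let $S=\{y_1,\dots,y_M\}$. At $x=0$, let $Z_0$ be the normalizing constant and $Y_0$ the power mass of $S^c$. Turning on one switch increases the normalizing constant by a fixed amount $\Delta\ge(1-h)w\ge cw$. It decreases the power mass of $S^c$ by a fixed amount $s\ge0$. With $K=Z_0/\Delta$,
$$\pi_\alpha(S^c)=\frac{Y_0-s|x|}{Z_0+\Delta|x|}=-\frac s\Delta+\frac{Y_0+Ks}{Z_0}\cdot\frac K{K+|x|}.$$

Both constructions below satisfy $Y_0/Z_0\ge1/2$. After mixing with $\delta_{\mathrm{EOS}}$, the coefficient of $K/(K+|x|)$ is still at least $1/4$. Suppose that the sampler can reach at most $n'\ge1$ switches and that $M\ge32n'$. Then (3) gives $8K\ge k-\log64$. Since $k\ge\log100$, we obtain
$$Z_0/w\ge ck .\tag{6}$$

**The first term.** Fix $t<m$. If $32n>V^t$, then $n\ge cV^t$. Otherwise, let the first $t$ tokens be uniform over $M=32n$ distinct strings, and use these strings as switches.

At $x=0$, symmetry gives $\pi_\alpha(S)\le V^{-(m-t)}\le1/2$. Moreover,
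$$Z_0/w=MhV^{-(\alpha-1)(m-t)}\le Cn\gamma^\alpha V^{-(\alpha-1)(m-t)}.$$
By (6), $n\ge c\Lambda V^{(\alpha-1)(m-t)}$. This proves the first term.

**The term $\min\{\Lambda,D\}$.** Put $n'=\lceil\gamma n\rceil$ and $L=\lceil1/\gamma\rceil$. If $32n'\le V^m$, set $M=32n'$ and $d=0$. Otherwise, let $M=V^m2^d$ with the least $d$ such that $M\ge32n'$. In both cases, (5) gives $M\le C\gamma n$.

First suppose that $2^d>\gamma^{-\alpha/(\alpha-1)}$. Then $\gamma n\ge cV^m\gamma^{-\alpha/(\alpha-1)}$, while (5) gives $\gamma n\ge ck$. Their geometric mean with weights $1-1/\alpha$ and $1/\alpha$ yields $n\ge cD$.

We may now assume that $2^d\le\gamma^{-\alpha/(\alpha-1)}$, so $\gamma d\le C$. The model has three stages before its switches.

1. Its first $m$ tokens are uniform over $M/2^d$ distinct strings.
2. For $d$ steps, it stops with probability $\gamma$ and otherwise emits a uniform bit.
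3. For $L$ steps, it stops with probability $\gamma$ and otherwise emits 0.

The $M$ surviving prefixes are the switches. Reaching one requires $L$ queries on its own chain, so the sampler reaches at most $n'$. Also,
$$w=M^{-\alpha}(1-\gamma)^{\alpha(d+L)}\ge cM^{-\alpha}.$$
At $x=0$, the response that stops one step before $u_i$ is at least as probable as $y_i$. Hence $Y_0/Z_0\ge1/2$.

The second stage contributes power mass at most
$$\sum_{i<d}\gamma^\alpha(V^m2^i)^{1-\alpha}\le C\gamma^\alpha V^{-m(\alpha-1)}.$$
The chains and tails contribute at most $M^{1-\alpha}(L\gamma^\alpha+h)\le CM^{1-\alpha}\gamma^{\alpha-1}$. Using $M\le C\gamma n$, we get
$$\frac{Z_0}w\le C\Big((\gamma M)^\alpha V^{-m(\alpha-1)}+M\gamma^{\alpha-1}\Big)\le Ck\Big(\Big(\frac nD\Big)^\alpha+\frac n\Lambda\Big).$$
Together with (6), this gives $n\ge c\min\{\Lambda,D\}$. □

### A.7 PROOF OF COROLLARY 5

Part (a) is Theorem 4 with $m=0$.

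For (b), masking EOS at the root divides all nonempty response probabilities by the same number. The Prevent target is therefore the power distribution of a model in $\mathcal B_1$. The root query reveals $p(\mathcal E)$, so Preserve has the same upper bound.

Conversely, take any model in $\mathcal B_1$. Give it root stopping probability $\gamma$, and scale its other root probabilities by $1-\gamma$. The resulting model lies in $\mathcal B_0$, and queries to the two models are equivalent. Its Prevent and Preserve targets are those of Appendix A.6 with $\eta=0$ and $\eta=\gamma$. This gives both lower bounds.

For $m=1$, the first term of Theorem 4 is 1. The stated condition on $V$ is equivalent to $D\ge\Lambda$, and $k/\gamma\le\Lambda$. This completes (b).

For (c), every model in $\mathcal B_m$ arises by masking a model in $\mathcal B_0$ in the same way. Taking $t=1$ in the first term gives $Q_m\ge cV^{\min(1,\alpha-1)}$. Taking $t=\lfloor m(1-1/\alpha)\rfloor$ gives $Q_m\ge cV^{m(1-1/\alpha)-1}$.

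In the other direction, a minimum is at most a weighted geometric mean, so
$$\min\{V^t,\Lambda V^{(\alpha-1)(m-t)}\}\le\Lambda^{1/\alpha}V^{m(1-1/\alpha)}=\gamma D .$$
Hence $Q_m\le C(D+k/\gamma)$, which has the claimed growth in $m$. □
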